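# Additive Loss Bounds For Multiple Kernel Learning Without Mercer's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear combination of kernels with negative weights need not be a kernel. A learning algorithm can check that it is positive semidefinite on the training set, but margin bounds for multiple kernel learning (MKL) need this property at unseen points as well. We ask whether the check on the training set is enough. For arbitrary dual weights it is not: with four base kernels, a classifier can have constant margin on every training point and true error 1/2. For the hard-margin support vector machine it is enough, and the bound remains *additive* in the kernel complexity and margin terms. This follows from a bound for all dual weights, which has one new term and is optimal up to a logarithmic factor. The main tool is a removal theorem: if a random principal submatrix is positive semidefinite with probability $e^{-k}$, then deleting $O(k)$ rows and columns and roughly doubling the diagonal makes the matrix positive semidefinite.

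## 1 INTRODUCTION

Lanckriet et al. (2004) allowed negative kernel weights in MKL, and required the combined matrix on the training and test inputs together to be positive semidefinite (PSD). Srebro and Ben-David (2006) treated the inductive setting. Their bound is additive in the number of kernels and the margin term, and applies to combinations that are PSD on the whole input space (Mercer's condition). Cortes et al. (2010) obtained a logarithmic but multiplicative dependence on the number of kernels for convex combinations. Hussain and Shawe-Taylor (2011) gave an additive bound for sparse linear combinations by counting the possible supports. Their second bound, for convex combinations, was later corrected to a multiplicative one (Hussain et al., 2011).

Hussain and Shawe-Taylor define their linear family by the constraint $K^\eta\succeq0$, having introduced $K$ as the kernel matrix of the *training* inputs. This is the constraint that an algorithm can impose. Their proof, however, uses the covering numbers of Srebro and Ben-David, and so establishes the bound under Mercer's condition. The difference matters because an optimizer can push the weights to the boundary of the feasible set, where one new point may destroy positivity. There is then no feature space containing the test point. Does the margin still mean anything?

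The existing approaches known to us do not settle this.

* Sharp bounds for the support vector machine (SVM), such as that of Hanneke and Kontorovich (2026), place training and test points in one Hilbert space.
* Kreĭn space bounds (Ong et al., 2004; Oglic and Gärtner, 2018) write the combination as a difference of two kernels and pay for their sum. The training matrix does not control this sum.
* One can treat the combination as a bounded similarity function (Balcan et al., 2008; Germain et al., 2011) and the classifier as a vote. This squares the normalized margin of the SVM.
* Sample compression applies to the kernel perceptron (Graepel et al., 2001), but certifies that sparse classifier rather than the one MKL returns.

We show that the usual margin term remains valid, and identify the one additional quantity that must be controlled. Section 2 summarizes the results and Section 3 fixes notation. Section 4 proves the removal theorem, Section 5 the generalization bounds and Section 6 the lower bounds. Section 7 concludes.

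## 2 OUR CONTRIBUTION

Suppose that $d$ of $p$ base kernels are used, with margin $\gamma$, radius $R$ and sample size $m$. Under Mercer's condition, the estimation error of Hussain and Shawe-Taylor (2011, Theorem 2) is
$$\tilde{\mathcal O}\left(\sqrt{\frac{d\ln(ep/d)+R^2/\gamma^2}{m}}\right),$$
where $\tilde{\mathcal O}$ hides logarithms of $m$ and $R/\gamma$. Assuming only that the training matrix is PSD, we prove a bound of order
$$\tilde{\mathcal O}\left(\sqrt{\frac{d\ln(ep/d)+R^2/\gamma^2+s}{m}}\right),$$
where $s$ is a smoothed count of the large dual weights. When there are no margin errors the square root disappears, and we show that each of the three terms is then necessary.

For the hard-margin SVM we have $s\le R^2/\gamma^2$, so the new term is absorbed. The margin term is thus $R^2/\gamma^2$, where the similarity function approach gives $R^4/\gamma^4$. As far as we know, this is new even for a single indefinite kernel. We also extend the result to families of finite pseudo-dimension.

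## 3 PRELIMINARIES

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn iid from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. We make the customary measurability assumptions, and write
$$\mathrm{err}(f)=\Pr_{\mathcal D}\{yf(x)\le0\},\qquad \hat{\mathrm{err}}^\gamma(f)=\frac1m\sum_{i=1}^m\mathbb I(y_if(x_i)<\gamma).$$

Given base kernels $\kappa_1,\dots,\kappa_p$ and $\eta\in\mathbb R^p$, let $\kappa^\eta=\sum_j\eta_j\kappa_j$ and $K^\eta=[\kappa^\eta(x_i,x_j)]_{i,j=1}^m$. A dual weight vector $\alpha\in\mathbb R^m$ defines the predictor
$$f_{\eta,\alpha}(x)=\sum_{i=1}^m\alpha_i\kappa^\eta(x_i,x).$$

**Definition 1** (admissible pair). *Fix $R>0$. The pair $(\eta,\alpha)$ is* admissible *for the sample if*
$$K^\eta\succeq0,\qquad \max_iK^\eta_{ii}\le R^2,\qquad \alpha^\top K^\eta\alpha\le1 .$$

All three conditions concern the training matrix alone. In the upper bounds the $\kappa_j$ may be arbitrary symmetric functions. In the lower bounds they are kernels with $\kappa_j(x,x)=1$, and $\sum_j\eta_j=1$.

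**Definition 2** (weight count). *For $\gamma>0$,*
$$s_\gamma(\alpha)=\sum_{i=1}^m\min\left(1,\frac{R^4\alpha_i^2}{\gamma^2}\right).$$

Here $R^2|\alpha_i|$ bounds the contribution of $x_i$ to its own prediction.

We write $[N]=\{1,\dots,N\}$, $A_S$ for the principal submatrix of $A$ indexed by $S$, and $I_S$ for the diagonal matrix with ones on $S$ and zeros elsewhere. The entrywise product is denoted by $\circ$. Constants in $O(\cdot)$ are universal.

## 4 A REMOVAL THEOREM FOR POSITIVE SEMIDEFINITE MATRICES

In a symmetrization argument the training set is a random half of a double sample. A union bound over kernels forces us to consider matrices that are PSD on only an exponentially small fraction of the halves. We need to show that even these are close to PSD on the double sample.

Bakshi et al. (2020) test positivity from random submatrices. The closest work we know is that of Nenadov and Verlinde (2026), who estimate the probability that a random principal submatrix is PSD and deduce a tester for Frobenius distance. Both papers concern matrices with bounded entries. We allow unbounded entries, and must leave the retained off-diagonal entries unchanged, since they determine the predictions.

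**Definition 3** (density). *The* density *of a family $\mathcal A$ of subsets of an $n$-element set is $|\mathcal A|/2^n$.*

**Theorem 1** (Schur, 1911). *If $A\succeq0$ and $B\succeq0$ then $A\circ B\succeq0$.*

Our proof uses three known devices: conditioning on coordinates to reduce correlations (Raghavendra and Tan, 2012), trading entropy for a covariance bound (Eldan, 2018), and averaging PSD principal submatrices (Blekherman et al., 2020).

**Theorem 2.** *Let $0<\epsilon\le1$, and let $\mathcal A$ be a family of subsets of $[n]$ of density at least $e^{-k}$. Put $k'=6250k/\epsilon^4$. There is a subfamily $\mathcal A'$ of density at least $e^{-k'}$, with intersection $U$ and union $V$, such that*

1. *$|U|+|[n]\setminus V|\le k'/\ln2$;*
2. *every real symmetric $n\times n$ matrix $A$ with $A_S\succeq0$ for all $S\in\mathcal A'$ satisfies*
$$A_V+(1+\epsilon)\,\mathrm{diag}\big(A_{ii}\,\mathbb I(i\notin U)\big)_{i\in V}\succeq0 .$$

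*Proof.* Identify $S$ with $\sigma\in\{\pm1\}^n$, where $\sigma_i=1$ when $i\in S$. For a distribution $\nu$ on $\mathcal A$, let $\mu=\mathbb E_\nu\sigma$ and $\mathrm{KL}(\nu)=\sum_\sigma\nu(\sigma)\ln(2^n\nu(\sigma))$. The entropy of $\sigma_i$ is $\ln2-\varphi(\mu_i)$, where
$$\varphi(u)=\sum_{r\ge1}\frac{u^{2r}}{2r(2r-1)}\ge\frac{u^2}2+\frac{u^4}{12}.$$
Subadditivity of entropy gives $\mathrm{KL}(\nu)\ge\sum_i\varphi(\mu_i)$.

Define $\psi(u)=u^2/2$ for $|u|<1$ and $\psi(\pm1)=\ln2$. This function is convex and upper semicontinuous on $[-1,1]$, and $\psi\le\varphi$. Put $\rho=\epsilon/5$ and $b=\rho^4/9$. The functional
$$\Phi(\nu)=(1+b)\,\mathrm{KL}(\nu)-\sum_i\psi(\mu_i)$$
is lower semicontinuous, so it attains its minimum over distributions on $\mathcal A$. Fix a minimizer $\nu$ and let $\mathcal A'$ be its support. Put $F=V\setminus U=\{i:|\mu_i|<1\}$.

*Step 1: size.* Comparison with the uniform distribution on $\mathcal A$ gives
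$$b\,\mathrm{KL}(\nu)\le\Phi(\nu)\le(1+b)k .$$
Hence $\mathrm{KL}(\nu)\le10k/\rho^4=k'$. The entropy of $\nu$ is at most $\ln|\mathcal A'|$, so $\mathcal A'$ has density at least $e^{-k'}$. Part 1 follows because $|\mathcal A'|\le2^{|F|}$.

*Step 2: means.* Fix $i\in F$ and condition $\nu$ on $\sigma_i$. On average, $\mathrm{KL}$ increases by $\ln2-\varphi(\mu_i)$. The term $\psi(\mu_i)$ becomes $\ln2$. By Jensen's inequality, no other term $\psi(\mu_j)$ decreases on average. Minimality therefore gives
$$0\le(1+b)\big(\ln2-\varphi(\mu_i)\big)-\ln2+\frac{\mu_i^2}2\le b\ln2-\frac{\mu_i^4}{12}.$$
Since $12\ln2<9$, we obtain $|\mu_i|\le\rho$.

*Step 3: covariance.* Let $\Gamma$ be the covariance matrix of $\sigma$, which vanishes outside $F\times F$. Let $v$ be a unit eigenvector with eigenvalue $\lambda>0$. For small $|\tau|$,
$$\nu_\tau(\sigma)=\big(1+\tau\langle v,\sigma-\mu\rangle\big)\nu(\sigma)$$
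is a distribution with support $\mathcal A'$ and mean $\mu+\tau\lambda v$. The second derivative of $\Phi(\nu_\tau)$ at zero is $(1+b)\lambda-\lambda^2$, and must be nonnegative. Thus $\Gamma\preceq(1+b)I_F$.

*Step 4: averaging.* From now on matrices are indexed by $V$. The random vector $\xi_i=(1+\sigma_i)/(1+\mu_i)$ is supported on $S$, so $A_V\circ\xi\xi^\top\succeq0$. Hence $A_V\circ M\succeq0$, where $M=\mathbb E\,\xi\xi^\top$. Define
$$Z_{ij}=\frac{\big((1+b)I_F-\Gamma\big)_{ij}}{(1+\mu_i)(1+\mu_j)} .$$
Then $Z\succeq0$ by Step 3. Also $M_{ij}=1-Z_{ij}$ for $i\ne j$, and $M_{ii}=2/(1+\mu_i)$.

We have $Z_{ii}=0$ on $U$, and $Z_{ii}=(b+\mu_i^2)/(1+\mu_i)^2<1$ on $F$ by Step 2. Thus all $|Z_{ij}|<1$, and Theorem 1 shows that
$$W_{ij}=\frac1{1-Z_{ij}}=\sum_{r\ge0}Z_{ij}^r$$
defines a PSD matrix. By Theorem 1 again, $A_V\circ M\circ W\succeq0$.

Every entry of $M\circ W$ equals 1, except the diagonal entries on $F$. These are
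$$1+\frac{1+b}{1+2\mu_i-b}\le1+\frac{1+b}{1-2\rho-b}\le2+5\rho=2+\epsilon .$$
The second inequality holds because $(1+5\rho)(1-2\rho-b)\ge1+\rho-2b\ge1+b$ for $\rho\le1/5$. Since $A_{ii}\ge0$ on $V$, part 2 follows. □

The coefficient $1+\epsilon$ cannot be replaced by any $c<1$. Let $A$ have unit diagonal and all other entries equal to $-2/n$. Then $A_S\succeq0$ whenever $|S|\le n/2+1$, so we may take $k=\ln2$. But $A_V+cI\succeq0$ forces $|V|\le(1+c)n/2+1$.

## 5 ADDITIVE MARGIN BOUND FOR SPARSE MKL

We first recall three standard results.

**Theorem 3** (Warren, 1968; Goldberg and Jerrum, 1995). *If $P\ge v$, then $P$ real polynomials of degree at most $r\ge1$ in $v$ variables realize at most $(8erP/v)^v$ sign vectors in $\{-,0,+\}^P$.*

**Theorem 4** (Hoeffding, 1963). *For nonempty $E\subseteq[N]$ and $u>0$, the family of sets $S\subseteq[N]$ with $|E\setminus S|-|E\cap S|\ge\sqrt{2u|E|}$ has density at most $e^{-u}$.*

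**Theorem 5** (after Zhang, 2002). *Let $\phi_1,\dots,\phi_n$ be vectors with $\|\phi_j\|^2\le b$. There is a set of at most $(2n+1)^{ab/\epsilon^2}$ vectors which contains, for each $w$ with $\|w\|^2\le a$, a vector $w'$ with $\max_j|\langle w-w',\phi_j\rangle|\le\epsilon$.*

To obtain these constants, start from $w'=0$ and add $\pm(\epsilon/b)\phi_j$ whenever index $j$ violates the inequality. With the appropriate sign, $\|w-w'\|^2$ falls by more than $\epsilon^2/b$, so there are at most $ab/\epsilon^2$ steps.

The next theorem takes the place of a covering number bound. Rather than covering all predictors at once, it finds a common error pattern within any sufficiently dense family of training sets.

**Theorem 6.** *Let $R=1$ and $8/m\le\gamma\le1$. Let $d\le\min(p,m)$ and $s\le m$ be positive integers, and put*
$$D=d\ln(ep/d)+(d+\gamma^{-2}+s)\ln m .$$
*Fix $N=2m$ labelled points and a family $\mathcal A$ of $m$-element subsets of $[N]$ of density at least $e^{-k}$. For each $S\in\mathcal A$, let $f_S$ be the predictor of a pair $(\eta,\alpha)$ that is admissible for $(x_i)_{i\in S}$, with at most $d$ nonzero kernel weights and $s_\gamma(\alpha)\le s$.*

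*Then there are a set $E\subseteq[N]$ and a subfamily $\mathcal A^*$ of density at least $e^{-C_1(k+D)}$, with $C_1$ universal, such that for all $S\in\mathcal A^*$,*
$$y_jf_S(x_j)<\gamma\ \text{ for } j\in E\cap S,\qquad y_jf_S(x_j)>0\ \text{ for } j\in[N]\setminus E .$$

*Proof. Step 1: merge the large dual weights into one point.* Fix $S$, extend its $\alpha$ by zeros to $[N]$, and let $\bar K$ be the matrix of its $\kappa^\eta$ on all $N$ points. The set $T=\{i:|\alpha_i|>\gamma/32\}$ has at most $1024s$ elements. Let $a$ agree with $\alpha$ on $T$ and vanish elsewhere. On the index set $\{0\}\cup[N]$ define
$$A=\begin{pmatrix}a^\top\bar Ka&a^\top\bar K\\ \bar Ka&\bar K\end{pmatrix},\qquad \beta=\begin{pmatrix}1\\ \alpha-a\end{pmatrix}.$$
Both depend on $S$. Since $a$ is supported on $S$ and $\bar K_S\succeq0$, we have $A_{S\cup\{0\}}\succeq0$. Moreover, for $j\in[N]$,
$$(A\beta)_j=f_S(x_j),\qquad \beta^\top A\beta\le1, \tag{1}$$
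$$|\beta_j|\le\gamma/32,\qquad \sum_{i=1}^N\beta_i^2\le s\gamma^2,\qquad \|\beta\|_1\le N. \tag{2}$$
The triangle inequality for the seminorm defined by $\bar K_S$ gives $\sqrt{A_{00}}\le1+\|\alpha-a\|_1\le N$. So all entries of $A_{S\cup\{0\}}$ lie in $[-N^2,N^2]$.

*Step 2: count.* Obtain $\tilde A$ by clipping each entry of $A$ to $[-3N^2,3N^2]$ and rounding it up to a multiple of $h=N^{-3}$.

There are at most $(ep/d)^d(N+1)^{1024s}$ ways to choose $T$ and a $d$-element set containing the support of $\eta$. Given these, the entries of $A$ are polynomials of degree at most 3 in $d+|T|\le N$ variables. The matrix $\tilde A$ is determined by the signs of the $O(N^7)$ polynomials $A_{ij}-\ell h$, for integers $|\ell|\le3N^5$. By Theorem 3, $\tilde A$ takes at most $e^{O(D)}$ values in total.

Pass to a subfamily $\mathcal A_1$ of density at least $e^{-k-O(D)}$ on which $\tilde A$ is constant, and put $B=\tilde A+N^{-2}I$. For $S\in\mathcal A_1$, no entry of $A_{S\cup\{0\}}$ is clipped, and its rounding error has operator norm at most $(m+1)h\le N^{-2}$. Hence $B_{S\cup\{0\}}\succeq0$.

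*Step 3: restore positivity.* Apply Theorem 2 with $\epsilon=1$ to the sets $S\cup\{0\}$, $S\in\mathcal A_1$. Their density in $\{0\}\cup[N]$ is half that of $\mathcal A_1$. We obtain a subfamily $\mathcal A_2\subseteq\mathcal A_1$ of density at least $e^{-O(k+D)}$, and sets $U\subseteq V$ with $0\in U$.

Each $j\in V'=V\setminus\{0\}$ belongs to some $S\in\mathcal A_2$, so $B_{jj}\le2$. Therefore
$$G=B_V+4I_{V'}\succeq0 .$$
Nothing has been added at index 0, because $0\in U$.

We have $G_{00}\le N^2+1$ and $G_{jj}\le6$ for $j\in V'$. By positivity, all entries of $G$ are at most $N^2+1$ in absolute value. No entry of $\tilde A_V$ can then equal $\pm3N^2$, so for every $S\in\mathcal A_2$ no entry of $A_V$ was clipped. The entries of $G-A_V-4I_{V'}$ are thus at most $2N^{-2}$ in absolute value. Since $\beta$ is supported on $V$, (1) and (2) give
$$\beta^\top G\beta\le3+4s\gamma^2,\qquad |(G\beta)_j-f_S(x_j)|\le\frac\gamma8+\frac2N\le\frac\gamma4\quad(j\in V'). \tag{3}$$

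*Step 4: cover.* Write $G_{ij}=\langle\phi_i,\phi_j\rangle$. These vectors do not depend on $S$. By (3), $w_S=\sum_i\beta_i\phi_i$ has squared norm at most $3+4s\gamma^2$, and $\langle w_S,\phi_j\rangle$ is within $\gamma/4$ of $f_S(x_j)$ for $j\in V'$.

Apply Theorem 5 to $(\phi_j)_{j\in V'}$ with $\epsilon=\gamma/5$. The cover has size at most
$$(2N+1)^{150(3\gamma^{-2}+4s)}=e^{O(D)}.$$
So there are one vector $w'$ and a subfamily $\mathcal A^*\subseteq\mathcal A_2$ of density at least $e^{-O(k+D)}$ with
$$|f_S(x_j)-\langle w',\phi_j\rangle|<\gamma/2\qquad(S\in\mathcal A^*,\ j\in V').$$
Every $S\in\mathcal A^*$ is contained in $V'$, so the set
$$E=([N]\setminus V')\cup\{j\in V':y_j\langle w',\phi_j\rangle<\gamma/2\}$$
has both required properties. □

We can now prove the main result.

**Theorem 7.** *Fix $R>0$, $\delta\in(0,1)$ and $m\ge2$. With probability at least $1-\delta$, the following holds for all $\gamma\in(0,R]$, all $d\in[p]$ and all admissible pairs $(\eta,\alpha)$ with at most $d$ nonzero kernel weights. The predictor $f=f_{\eta,\alpha}$ satisfies*
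$$\mathrm{err}(f)\le\hat{\mathrm{err}}^\gamma(f)+2\sqrt{\hat{\mathrm{err}}^\gamma(f)\,\Delta}+\Delta,$$
*where, for a universal constant $C$,*
$$\Delta=\frac Cm\left(d\ln\frac{ep}d+\Big(d+\frac{R^2}{\gamma^2}+s_\gamma(\alpha)\Big)\ln m+\ln\frac1\delta\right).$$

*Proof.* Replacing $\kappa_j,\alpha,\gamma$ by $\kappa_j/R^2,R\alpha,\gamma/R$, we may take $R=1$. For large $C$ the claim is trivial unless $m\ge64$, $d\le m$ and $\gamma^{-2}\le m$.

First fix $d$ and $s,t\in[m]$, and let $\gamma=t^{-1/2}\ge8/m$. With $D$ and $N$ as in Theorem 6, put
$$\delta'=\delta/m^3,\qquad k=\ln\frac{2(N+1)}{\delta'},\qquad u=C_1(k+D)+1 .$$
We claim that, with probability at least $1-\delta'$, all admissible pairs with at most $d$ nonzero kernel weights and $s_\gamma(\alpha)\le s$ satisfy
$$\sqrt{m\,\mathrm{err}(f)}\le\sqrt{m\,\hat{\mathrm{err}}^\gamma(f)}+\sqrt{2u}+\sqrt2 . \tag{4}$$

Suppose not. Given a sample and a predictor violating (4), let $L=m\,\hat{\mathrm{err}}^\gamma(f)$, and let $L'$ count its errors on $m$ fresh points. Then $L'$ is binomial with mean $\omega>2$. By Chebyshev's inequality, with probability at least $1/2$,
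$$L'\ge\omega-\sqrt{2\omega}\ge(\sqrt\omega-\sqrt2)^2,$$
and in that case
$$\sqrt{L'}>\sqrt L+\sqrt{2u}. \tag{5}$$

By exchangeability, there is a double sample on which at least a fraction $\delta'/2$ of the $m$-element subsets $S$, used as the training set, admit a predictor $f_S$ satisfying (5). Since $\binom Nm\ge2^N/(N+1)$, these subsets have density at least $e^{-k}$.

Theorem 6 gives a set $E$ and a subfamily of density greater than $e^{-u}$ on which $|E\cap S|\le L$ and $|E\setminus S|\ge L'$. By (5), $E$ is nonempty and, on this subfamily,
$$|E\setminus S|-|E\cap S|\ge\sqrt{2u}\left(\sqrt{|E\setminus S|}+\sqrt{|E\cap S|}\right)\ge\sqrt{2u|E|}.$$
This contradicts Theorem 4 and proves the claim.

Now take a union bound over the at most $m^3$ triples $(d,s,t)$. For a general $\gamma$, use $t=\lceil\gamma^{-2}\rceil\le2\gamma^{-2}$. Replacing $\gamma$ by $t^{-1/2}$ does not increase the empirical margin error, and at most doubles $s_\gamma(\alpha)$. So (4) applies with some $s\le2s_\gamma(\alpha)+1$, and gives $\sqrt{\mathrm{err}(f)}\le\sqrt{\hat{\mathrm{err}}^\gamma(f)}+\sqrt\Delta$. Squaring completes the proof. □

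The hard-margin SVM controls $s_\gamma$ automatically, and any other solution can be adjusted to do so.

**Corollary 1.** *On the event of Theorem 7, let $\eta$ be chosen in any way from the data, with at most $d$ nonzero weights, $K^\eta\succeq0$ and $\max_iK^\eta_{ii}\le R^2$.*

1. *If $f$ is a hard-margin SVM solution for $K^\eta$, with margin $\gamma>0$, then*
$$\mathrm{err}(f)\le\frac{2C}m\left(d\ln\frac{ep}d+\Big(d+\frac{R^2}{\gamma^2}\Big)\ln m+\ln\frac1\delta\right).$$
2. *If $(\eta,\alpha)$ is admissible, then so is $(\eta,\alpha')$, where $\alpha'=(K^\eta+R^2I)^{-1}K^\eta\alpha$. For every $\gamma>0$,*
$$s_{\gamma/2}(\alpha')\le\frac{R^2}{\gamma^2},\qquad \hat{\mathrm{err}}^{\gamma/2}(f_{\eta,\alpha'})\le\hat{\mathrm{err}}^\gamma(f_{\eta,\alpha})+\frac{R^2}{\gamma^2m}.$$

*Proof.* For part 1, let $\lambda\ge0$ maximize the dual objective $\sum_i\lambda_i-\frac12Q(\lambda)$, where $Q(\lambda)=\sum_{i,j}\lambda_i\lambda_jy_iy_jK^\eta_{ij}$. The optimality conditions give $\sum_i\lambda_i=Q(\lambda)=\gamma^{-2}$, and the normalized solution $\alpha_i=\gamma y_i\lambda_i$ has no margin errors. Also $\gamma\le R$ by Cauchy–Schwarz. Finally,
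$$s_\gamma(\alpha)=\sum_i\min(1,R^4\lambda_i^2)\le R^2\sum_i\lambda_i=R^2/\gamma^2 .$$

For part 2, diagonalize $K^\eta$. Each coordinate of $\alpha$ shrinks, which gives admissibility. The inequality $\theta/(\theta+R^2)^2\le1/(4R^2)$ for $\theta\ge0$ gives $\|\alpha'\|^2\le1/(4R^2)$, which bounds $s_{\gamma/2}(\alpha')$. The training outputs change by $K^\eta(\alpha-\alpha')=R^2\alpha'$. This vector has squared norm at most $R^2/4$, so at most $R^2/\gamma^2$ outputs move by more than $\gamma/2$. □

For comparison, the SVM has $\|\alpha\|_1=1/\gamma$. Even if $|\kappa^\eta|\le R^2$ everywhere, its margin as a vote of the functions $\kappa^\eta(x_i,\cdot)/R^2$ is only $\gamma^2/R^2$, which leads to the term $R^4/\gamma^4$. At the value $\gamma/R=0.02$ that Hussain and Shawe-Taylor (2011) report as typical, this is $6.25\times10^6$, against $R^2/\gamma^2=2500$.

The argument also covers non-linear families. The *pseudo-dimension* of a family $\mathcal K$ of functions on $\mathcal X\times\mathcal X$ is the VC dimension of the sets $\{(x,x',r):\kappa(x,x')>r\}$, $\kappa\in\mathcal K$.

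**Theorem 8.** *Let $\mathcal K$ be a family of symmetric functions of pseudo-dimension at most $q$. Then Theorem 7 holds for all admissible pairs $(\kappa,\alpha)$ with $\kappa\in\mathcal K$ and $R\|\alpha\|_\infty\le m$, with*
$$\Delta=\frac Cm\left(\Big(q+\frac{R^2}{\gamma^2}+s_\gamma(\alpha)\Big)\ln m+\ln\frac1\delta\right).$$

*Proof.* It suffices to prove Theorem 6 with $D=(q+\gamma^{-2}+s)\ln m$. Omit index 0 and take $A=\bar K$ and $\beta=\alpha$, so that $\|\beta\|_1\le N^2$. In Step 2 use $h=N^{-5}$ and $B=\tilde A+N^{-4}I$.

The matrix $\tilde A$ is determined by $P=O(N^9)$ comparisons $\kappa(x_i,x_j)>\ell h$. By Sauer's lemma it takes at most $(P+1)^q$ values. Pass to a subfamily on which both $\tilde A$ and $T$ are constant, at a cost of $e^{O(D)}$ in density.

In Step 3 we now have $T\subseteq U$, so $G=B_V+4I_{V\setminus T}\succeq0$. Its diagonal is at most 6, so again nothing in $A_V$ was clipped. The entries of $G-A_V-4I_{V\setminus T}$ are at most $2N^{-4}$ in absolute value. This gives (3) with $V'=V$, and Step 4 is unchanged. □

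The hard-margin SVM meets the condition on $\|\alpha\|_\infty$ whenever the bound is non-trivial. As an example, for any metric the family $\exp(-\theta\,\mathrm{dist}(x,x')^2)$, $\theta>0$, is monotone in $\theta$ and so has pseudo-dimension at most 1. On curved spaces its members can be indefinite and yet have PSD sample matrices (Feragen and Hauberg, 2016). Theorem 8 justifies tuning $\theta$ until the training matrix is PSD.

## 6 LOWER BOUNDS

The term $R^2/\gamma^2$ is needed already for one kernel. The unit ball shatters $\lfloor R^2/\gamma^2\rfloor$ orthogonal points with margin $\gamma$, so the classical lower bound of Ehrenfeucht et al. (1989) applies. We now treat the other two terms.

In both examples $R=1$. Every base kernel is the indicator of an equivalence relation, and hence a normalized kernel. All labels are $+1$. Any other labelling $y(x)$ is obtained by multiplying the kernels by $y(x)y(x')$ and $\alpha_i$ by $y_i$.

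**Theorem 9.** *Let the inputs be uniform on $[0,1]$. Let $J_1,J_2$ be disjoint intervals of length $\theta\le1/2$, containing $n_1$ and $n_2$ training points. There are four fixed base kernels such that, almost surely when $n_1,n_2\ge2$, some admissible pair with $\sum_j\eta_j=1$ satisfies, at $\gamma=1/\sqrt2$,*
$$\hat{\mathrm{err}}^\gamma(f)=0,\qquad s_\gamma(\alpha)\le n_1+n_2,\qquad \mathrm{err}(f)\ge\theta .$$

*Proof.* Let $\kappa_1=1$ and $\kappa_2(x,x')=\mathbb I(x=x')$. Let $\kappa_3$ indicate that $x=x'$ or both points lie in $J_1$, and define $\kappa_4$ likewise for $J_2$. Take
$$\kappa^\eta=\frac12\kappa_1+\frac12\left[\kappa_2-\frac{\kappa_3-\kappa_2}{n_1-1}-\frac{\kappa_4-\kappa_2}{n_2-1}\right].$$
The weights sum to 1, and the training inputs are almost surely distinct. The training matrix of the bracket is block diagonal. Its block on each interval is the Gram matrix of a regular simplex, which is PSD and annihilates constant vectors. The remaining block is the identity. So $K^\eta\succeq0$, with unit diagonal.

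Set $\alpha_i=\sqrt2$ on $J_1$, $\alpha_i=-\sqrt2(n_1-1)/n_2$ on $J_2$, and $\alpha_i=0$ elsewhere. Then $\sum_i\alpha_i=\sqrt2$, every training output is $1/\sqrt2$, and $\alpha^\top K^\eta\alpha=1$. At every unseen $x\in J_1$, however,
$$f(x)=\frac1{\sqrt2}\left(1-\frac{n_1}{n_1-1}\right)<0 .\qquad\square$$

With $\theta=1/2$ we get zero hinge loss and error at least $1/2$, with probability tending to 1 as $m$ grows. So no estimation error that depends only on $p,R,\gamma,\delta$ and $m$ can tend to zero for all admissible pairs. With $\theta=s/(4m)$, where $s\le m$ exceeds a suitable constant, Chebyshev's inequality gives $n_1,n_2\ge2$ and $n_1+n_2\le s$ with probability at least $1/2$. The term $s_\gamma(\alpha)/m$ is therefore necessary.

**Theorem 10.** *Let $d\ge2$ and $p\ge2d$. Put $r=d-1$ and $q=\lfloor(p-1)/r\rfloor$, and let $m\ge r\ln q$. There are $p$ base kernels and a distribution for which the following holds with probability at least $1/2$. Some $\eta$ with at most $d$ nonzero weights, summing to 1, has $K^\eta\succeq0$ and a hard-margin SVM solution $f$ with the largest possible margin $\gamma=1$ and*
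$$\mathrm{err}(f)\ge\frac{r\ln q}{16m}=\Omega\left(\frac{d\ln(ep/d)}m\right).$$

*Proof.* An input consists of a uniform group index in $[r]$ and $q$ independent bits, each equal to 1 with probability $\theta=r\ln q/(4m)\le1/4$. Let the cell $H_{ab}$ consist of the inputs in group $a$ whose $b$th bit is 1. Let $\kappa_{ab}(x,x')$ indicate that $x,x'$ are both inside or both outside $H_{ab}$. The remaining $p-rq\ge1$ base kernels are constant.

Condition on the group indices of the sample. At least $r/2$ groups have at most $2m/r$ training points. In such a group, the $q$ cells miss the sample independently, each with probability at least
$$(1-\theta)^{2m/r}\ge e^{-4\theta m/r}=1/q .$$
Each such group therefore has an empty cell with probability greater than $1/2$, independently of the other groups. With probability at least $1/2$, at least $r/4$ groups have an empty cell.

Choose one empty cell in each of them, and put
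$$\kappa^\eta=1+2\sum_{\text{chosen }(a,b)}(\kappa_{ab}-1).$$
The training matrix consists of ones, so $\alpha_i=1/m$ is an SVM solution with margin 1. Its predictor equals $-1$ on the chosen cells. These are disjoint and have probability $\theta/r$ each, so $\mathrm{err}(f)\ge\theta/4$. □

Thus the full price of counting supports is incurred even at the largest margin. This contrasts with convex combinations, for which the bound of Cortes et al. (2010) does not depend on $d$.

## 7 CONCLUSION

The additive bound for sparse linear MKL remains valid when positivity is checked on the training set alone, provided one also pays for large dual weights. That payment cannot be avoided in general. For the hard-margin SVM it is covered by the margin term, and for any other solution one ridge step reduces it to that size.

The results have three limitations. First, our constants are large and not optimized, so the improvement is in the rates and not in numerical values. Second, a factor $\ln m$ separates the upper and lower bounds. Hanneke and Kontorovich (2026) avoid this factor for the SVM with one Mercer kernel, and we do not know whether that is possible here. Third, Theorems 9 and 10 concern bounds that hold for every admissible solution. They leave room for an algorithm that does better by choosing carefully among solutions of equal margin.

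## References

A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. In *FOCS*, 2020.

M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72, 2008.

G. Blekherman, S. S. Dey, M. Molinaro, and S. Sun. Sparse PSD approximation of the PSD cone. arXiv:2002.02988, 2020.

C. Cortes, M. Mohri, and A. Rostamizadeh. Generalization bounds for learning kernels. In *ICML*, 2010.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530, 2018.

A. Feragen and S. Hauberg. Open problem: Kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel? In *COLT*, 2016.

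P. Germain, A. Lacoste, F. Laviolette, M. Marchand, and S. Shanian. A PAC-Bayes sample compression approach to kernel methods. In *ICML*, 2011.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. In *NIPS 13*, 2001.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Z. Hussain and J. Shawe-Taylor. Improved loss bounds for multiple kernel learning. In *AISTATS*, 2011.

Z. Hussain, J. Shawe-Taylor, and M. Marchand. A note on improved loss bounds for multiple kernel learning. arXiv:1106.6258, 2011.

G. R. G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5, 2004.

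R. Nenadov and L. Verlinde. Positive semidefiniteness of random submatrices. arXiv:2611.25662, 2026.

D. Oglic and T. Gärtner. Learning in reproducing kernel Kreĭn spaces. In *ICML*, 2018.

C. S. Ong, X. Mary, S. Canu, and A. Smola. Learning with non-positive kernels. In *ICML*, 2004.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140, 1911.

N. Srebro and S. Ben-David. Learning bounds for support vector machines with learned kernels. In *COLT*, 2006.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.
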